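# Hard Teachers: Limits of Correction Reconstruction via a Plank Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Correction Reconstruction Distillation (CoRD) replaces the mean of $T$ token corrections by a signed combination of $m=\rho T$ of them, and motivates this by redundancy among their directions. We ask how much relative accuracy that redundancy can guarantee. For **every** response with linearly independent corrections, we construct a teacher that preserves each correction direction up to sign, yet forces relative error at least $1-\rho$ on every subset and every choice of weights. This bound is optimal within a factor of two. If the teacher may also rotate the logit gradients and the vocabulary size exceeds $2T$, the optimal bound is exactly $\sqrt{1-\rho}$, while the participation ratio at most doubles. For corrections of arbitrary rank $r_\star$, a direction-preserving teacher limits the reconstructed fraction of the mean's energy to $O((m/r_\star)\log(eT/r_\star))$, which is the best possible order. The main tool is a plank theorem for intersections: given $T$ hyperplanes through the origin, some unit vector is at distance at least $k/T$ from every intersection of $k$ of them, for all $k$ at once.

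## 1 Introduction

Sparse on-policy distillation trains a student on a fraction of the positions in its own responses. CoRD (Anonymous, 2026) chooses these positions by pivoted Cholesky and projects the dense mean correction onto their span. Its Theorem 1 bounds the *absolute* error of this projection by the spectrum of the correction kernel.

The empirical case for CoRD uses different quantities. Redundancy is measured by the spectrum of the *cosine* Gram matrix, and fidelity by *relative* error, reported as about $0.15$ at a 25% budget in that paper's Table 11. A natural improvement of the theory would connect the two, showing that sufficiently redundant directions admit a small relative error under CoRD or some better selector.

We show how far such an improvement can go. Proposition 10 of the CoRD paper gives a three-token example in which one sign change alters the error but not the spectrum. We prove that an obstruction of this kind exists for every family of independent directions and defeats all selectors together. Certifying relative error $0.15$ from those directions, taken up to sign, always requires at least 85% of the tokens.

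The paper makes three contributions:

- **We construct a hard teacher for every independent response.** It forces relative error at least $1-\rho$ at all budgets. A second teacher limits the reconstructed energy fraction to $\pi\rho/2$. At $\rho=1/4$, the best guarantee over all independent directions lies between $0.779$ and $0.846$ when $12$ divides $T$.
- **We settle two extensions.** With rotations, independent corrections and vocabulary size above $2T$, orthogonal corrections are exactly optimal. For arbitrary rank, we determine the best guaranteed energy fraction up to absolute constants.
- **We prove a plank theorem for intersections.** It allows weights and dependent hyperplanes. Its constant is sharp within a factor $\pi/3<1.05$ as the fraction of intersecting hyperplanes tends to zero.

All statements concern one update at fixed prefixes. They limit guarantees and do not contradict CoRD's measurements with its own teachers.

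## 2 Related Work

**Gradient subsets and greedy approximation.** CRAIG and GRAD-MATCH fit a full gradient by weighted examples (Mirzasoleiman et al., 2020; Killamsetty et al., 2021). Belabbas & Wolfe (2007) derive optimal weights for subsets of outer products, using the same product kernel as CoRD. Greedy pivoting has absolute error bounds in terms of widths and singular values (DeVore et al., 2013; Gilles, 2026). Our bounds concern relative error and apply to the best subset.

**Universal sparse representation.** The closest lower bounds are those of Akçakaya & Tarokh (2007) over $\mathbb C$ and Mulayoff & Michaeli (2018) over $\mathbb R$. Both add up the volumes of neighborhoods of the $\binom Tm$ sparse subspaces, so they also cover random targets. For worst-case targets they give the strongest general bounds we know. Table 1 shows that, for bases, they lose a power of $1-\rho$ at large budgets and a logarithm at small ones.

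**Plank theorems.** The case $m=T-1$ is Ball's complex plank theorem (2001) or, over $\mathbb R$, the zone theorem of Jiang & Polyanskii (2017). We take the idea of maximizing a product of linear forms from Ortega-Moreno (2021a; 2021b), Zhao (2022), and Glazyrin et al. (2021). These works bound the distance to each hyperplane separately. The strong polarization inequality, as stated by Galicer et al. (2026), yields distance $\sqrt k/T$ from $k$-fold intersections; we obtain $k/T$.

An example of Petrov (Glazyrin et al., 2021, Remark 1.13) shows that the bound for a simple zero cannot just be multiplied by the multiplicity. We use instead the classical method for locating the maximum of an incomplete or weighted polynomial (Lachance et al., 1979; Mhaskar & Saff, 1985). Our complex bound is a short deduction from Theorem 1.10 of Glazyrin et al.

## 3 Preliminary Study

Why is a hard teacher not immediate?

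**A spectrum alone is easy to defeat.** Given positive eigenvalues, choose a Gram matrix whose bottom eigenvector is the all-ones vector. Every $m$-token reconstruction then has squared relative error at least $1-m/T$. This argument chooses the directions, however, and in our problem they are given. Their bottom eigenvector may be supported on only two tokens.

**Redundancy sometimes helps against every target.** Take three unit vectors in a plane of $\mathbb R^3$, at angles $0,\pi/3,2\pi/3$. Perturb them to a basis, and use its dual basis as the corrections. The span of any two corrections is normal to one of the three perturbed vectors. Every target therefore has a two-token reconstruction with relative error at most $1/2$, up to the perturbation. Orthogonal corrections guarantee only $1/\sqrt3$.

A universal lower bound must therefore adapt to the directions, and it cannot in general equal the orthogonal value $\sqrt{1-\rho}$.

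## 4 Method

### 4.1 Teachers that preserve correction directions

Fix a student and a response of length $T$. At position $t$, let $q_t$ and $p_t$ be the strictly positive student and teacher distributions on a vocabulary of size $V$, and let $h_t$ be the hidden state. The reverse-KL loss, logit gradient, and output-head correction are

$$\ell_t=D_{\rm KL}(q_t\|p_t),\qquad r_t=q_t\odot\big(\log(q_t/p_t)-\ell_t\mathbf 1\big),\qquad c_t=\operatorname{vec}(r_th_t^\top).\tag{1}$$

We assume throughout that every $c_t$ is nonzero. Write $F=[c_1,\dots,c_T]$, $K=F^\top F$, and $r_\star=\operatorname{rank}F$. Let $P_B$ be the orthogonal projector onto $\operatorname{span}\{c_t:t\in B\}$. The cosine Gram matrix is $\bar K$, and CoRD's normalized participation ratio is $d_{\rm rel}=T/\|\bar K\|_F^2$. A teacher may be any assignment of positive distributions to prefixes.

**Lemma 1 (Realizable corrections).**

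1. *For any real $a_t$, the teacher $p_t^a\propto q_t^{1-a_t}\odot p_t^{a_t}$ has logit gradient $a_tr_t$.*
2. *For any $v\perp\mathbf 1$, the teacher proportional to $q_t\odot\exp(-v/q_t)$ has logit gradient $v$.*

Call $a\in\mathbb R^T$ a *tilt* if its entries and the mean $\mu^a$ below are nonzero. Define

$$\mu^a=\frac1T\sum_{t=1}^Ta_tc_t,\qquad e_a(B)=\frac{\|\mu^a-P_B\mu^a\|}{\|\mu^a\|}.\tag{2}$$

Thus $e_a(B)$ is the least relative error achievable with signed weights on $B$. The reconstructed energy fraction is $1-e_a(B)^2$.

A tilt preserves each line $\mathbb Rc_t$, and hence the cosine spectrum, all absolute cosines, and $d_{\rm rel}$. Negative entries reverse the feedback at their positions. Scaling $a$ toward zero leaves $e_a$ unchanged and brings the teacher arbitrarily close to the student.

### 4.2 A plank theorem for intersections

For independent corrections, omitting $k$ tokens confines the reconstruction to an intersection of $k$ coordinate hyperplanes. We need one point far from all such intersections.

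**Theorem 2 (Intersection planks).** *Let $\phi_1,\dots,\phi_T$ be nonzero linear forms on a finite-dimensional real Euclidean space, and let $\omega_t>0$ sum to one. If $x$ maximizes $\prod_t|\phi_t|^{\omega_t}$ on the unit sphere, then every $U\subseteq[T]$ satisfies*

$$\operatorname{dist}\Big(x,\bigcap_{t\in U}\ker\phi_t\Big)\ge\sum_{t\in U}\omega_t.\tag{3}$$

*Proof sketch.* Restrict to the plane through $x$ and its nearest point in the intersection. There the forms indexed by $U$ are proportional, so the product has a zero of order $\sum_U\omega_t$. The maximum principle keeps the maximizer away from that zero. See Appendix A.2. □

### 4.3 Hard teachers for independent corrections

**Theorem 3 (Hard teachers).** *Suppose $c_1,\dots,c_T$ are linearly independent.*

*(a) There is a tilt such that*

$$e_a(B)\ge1-\frac{|B|}T\qquad\text{for all }B\subseteq[T].\tag{4}$$

*It also satisfies $\langle a_tc_t,\mu^a\rangle=\|\mu^a\|^2$ for every $t$.*

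*(b) There is a tilt such that*

$$1-e_a(B)^2\le\frac\pi2\,\frac{|B|}T\qquad\text{for all }B\subseteq[T].\tag{5}$$

*Proof sketch.* Part (a) applies Theorem 2 to the coordinate forms. For part (b), a semidefinite relaxation of the same product maximization produces a diagonal matrix $D\preceq K$. Gaussian sign rounding (Rietz, 1974; Nesterov, 1998) then finds a long vector whose correlations with the corrections are $\pm\sqrt{D_{tt}}$. See Appendix A.3. □

In CoRD's notation, (4) reads $\mathcal E_m\ge(N_m/T)^2\|\mu\|^2$ with $N_m=T-m$. It holds even though every token correction is positively and equally aligned with the mean. At $\rho=1/4$, (5) bounds the cosine between the dense correction and any sparse reconstruction by $\sqrt{\pi/8}<0.63$.

**Adapter gradients and batches.** Trainable gradients depend linearly on $r_t$, so a tilt multiplies them by $a_t$ as well. Theorem 3 therefore holds for the actual LoRA gradients whenever they are independent, possibly with a different tilt. It also holds for a batch whose pooled corrections are independent, because the length-weighted batch mean is the pooled token mean. No allocation of a shared budget across such responses avoids the bounds.

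### 4.4 An exact bound with rotations

Suppose $V>2T$. Since every $r_t$ is orthogonal to $\mathbf 1$, there is a linear isometry $J$ from $\mathcal R=\operatorname{span}\{r_t\}$ into $\mathcal R^\perp\cap\mathbf 1^\perp$. A *rotated teacher* has logit gradients $a_tr_t+b_tJr_t$ with $(a_t,b_t)\ne(0,0)$. Such teachers exist by Lemma 1.

**Theorem 4 (Orthogonal corrections are optimal).** *Suppose the corrections are linearly independent and $V>2T$. There is a rotated teacher for which every weighted subset $B$ of the new corrections has relative mean error at least $\sqrt{1-|B|/T}$. Its participation ratio is at most $2d_{\rm rel}$.*

*Conversely, if the original corrections are orthogonal, every rotated teacher admits an $m$-token reconstruction with relative error at most $\sqrt{1-m/T}$.*

The proof in Appendix A.4 also shows that orthonormal bases minimize the worst-case relative $m$-term error among all bases of $\mathbb C^T$. Section 3 shows that this is false over $\mathbb R$.

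### 4.5 Corrections of arbitrary rank

Exact dependence can make reconstruction easy, since $r_\star$ tokens always suffice. For smaller budgets, the extra $T-r_\star$ candidates improve the guaranteed energy by only a logarithmic factor.

**Theorem 5 (Arbitrary rank).** *For any nonzero corrections and any $0<\delta\le1/2$, there is a tilt such that*

$$1-e_a(B)^2\le\frac{2|B|}{(1-\delta)^3r_\star}\log\frac{4T}{\delta^3r_\star}\qquad\text{for all }B\subseteq[T].\tag{6}$$

*Proof sketch.* Fit a Gaussian vector by least squares with a fixed penalty per selected token, as in Foster & George (1994), and use the residual as the mean. Optimality of the fit bounds the residual's projection onto every subset. A moment bound shows that the residual retains most of the energy. See Appendix A.5. □

For $|B|=1$, this order is classical (Gluskin, 1989). Theorem 5 gives it for all subsets, with no conditioning assumption.

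## 5 Constructions

We test the sharpness of the bounds for independent directions (**RQ1**), arbitrary rank (**RQ2**), and general hyperplane arrangements (**RQ3**). Any family of vectors is isometric to a family of head corrections: use them as hidden states with a common unit logit gradient, as in Appendix D.2.6 of the CoRD paper.

Table 1: **Bounds on the best guaranteed relative error $e$.** Earlier bounds are the large-dimension volume bounds cited in Section 2, for complex bases in the rotation row. Rows two and three use the divisibility conditions of Proposition 6.

| Setting | Earlier bound | This paper | Construction |
|---|---|---|---|
| Independent, $\rho\to1$ | $e\gtrsim(1-\rho)^{3/2}$ | $e\ge1-\rho$ | $e\le2(1-\rho)$ |
| Independent, $\rho\to0$ | $1-e^2\lesssim\rho\log(1/\rho)$ | $1-e^2\le1.571\rho$ | $1-e^2\ge1.138\rho$ |
| Independent, $\rho=1/4$ | $e\ge0.33$ | $e\ge0.779$ | $e\le0.846$ |
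| Independent, with rotations | $e\gtrsim1-\rho$ | $e\ge\sqrt{1-\rho}$ | Equality |
| Rank $r_\star$ | $1-e^2\lesssim\frac m{r_\star}\log\frac{2T}m$ | $1-e^2\lesssim\frac m{r_\star}\log\frac{2T}{r_\star}$ | Same order, capped at 1 |

### 5.1 RQ1: How much can independent directions help?

For $1\le m<T$, define

$$e_\star(T,m)=\inf_{c_1,\dots,c_T\ \text{independent}}\ \sup_{\text{tilts }a}\ \min_{|B|\le m}e_a(B).$$

**Proposition 6 (Nearly optimal directions).** *With $k=T-m$,*

$$\frac kT\le e_\star(T,m)\le\min\Big\{\sqrt{\frac kT},\ \sin\frac{\pi}{2\lfloor T/k\rfloor}\Big\}\le\frac{2k}T.\tag{7}$$

*If $4\mid T$, $3\mid m$, and $m\le3T/4$, then also*

$$\frac{2+\sqrt2}3\,\frac mT\le1-e_\star(T,m)^2\le\frac\pi2\,\frac mT.\tag{8}$$

**Takeaway (RQ1).** At guaranteed relative error $\varepsilon$, orthogonal directions allow a fraction $\varepsilon^2$ of tokens to be dropped, up to rounding. The best independent directions allow a fraction of order $\varepsilon$.

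### 5.2 RQ2: How much can exact dependence help?

**Proposition 7 (Sharpness at every rank).** *There is an absolute $c>0$ with the following property. For all $1\le m\le r_\star\le T$, some family of $T$ corrections of rank $r_\star$ satisfies, for every tilt,*

$$\max_{|B|\le m}\big(1-e_a(B)^2\big)\ge c\min\Big\{1,\frac m{r_\star}\log\frac{eT}{r_\star}\Big\}.\tag{9}$$

*If $T/r_\star\to\infty$ and $m\log^2(T/r_\star)=o(r_\star)$, the right side can be replaced by $(2-o(1))(m/r_\star)\log(T/r_\star)$.*

These examples use the block dictionaries of Mulayoff & Michaeli (2018), selecting only from the heaviest blocks.

**Takeaway (RQ2).** Theorem 5 has the right order at every rank. In the stated limit, letting $\delta\to0$ slowly shows that its constant $2$ is also exact.

### 5.3 RQ3: How sharp is the plank theorem?

**Proposition 8 (Clustering arrangement).** *Consider the $T=\binom n2$ hyperplanes $x_i=x_j$ in $\{x\in\mathbb R^n:\sum_ix_i=0\}$. For every $\eta>0$, all sufficiently small $\alpha>0$, and all $n$ sufficiently large in terms of $\eta$ and $\alpha$, every unit vector lies within $(\pi/3+\eta)\alpha$ of an intersection of $\lceil\alpha T\rceil$ of these hyperplanes.*

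**Takeaway (RQ3).** At small fractions, the constant in (3) cannot be improved by even 5%. In particular, the zone theorem's angle $\pi/(2T)$ does not extend to $\pi k/(2T)$ for $k$-fold intersections, however the point is chosen.

## 6 Conclusion

For independent corrections, directional redundancy guarantees relative error no smaller than the fraction of tokens omitted. A stronger guarantee for CoRD, or for any other selector, must use the signs or magnitudes of the teacher's feedback. Our teachers are adversarial, and we make no claim about how often similar feedback occurs in training.

We have not determined $e_\star(T,m)$ exactly. It remains open whether $e_\star(T,m)/(1-m/T)$ tends to $\pi/2$ as $m/T\to1$. By Proposition 8, a proof would have to use the independence of the coordinate forms.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

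## References

M. Akçakaya and V. Tarokh. Performance bounds on sparse representations using redundant frames. arXiv:cs/0703045, 2007.

Anonymous. CoRD: On-policy distillation via correction reconstruction. Under review, 2026.

K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 33:433–442, 2001.

M.-A. Belabbas and P. J. Wolfe. On sparse representations of linear operators and the approximation of matrix products. arXiv:0707.4448, 2007.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Ann. Statist.*, 22, 1994.

D. Galicer, O. Ortega-Moreno, and D. Pinasco. Strong polarization and entropy. arXiv:2606.02567, 2026.

M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382, 2021.

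E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 64, 1989.

Z. Jiang and A. Polyanskii. Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.*, 27:1367–1377, 2017.

K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.

M. Lachance, E. B. Saff, and R. S. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.*, 168, 1979.

H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.*, 1, 1985.

B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

R. Mulayoff and T. Michaeli. On the minimal overcompleteness allowing universal sparse representation. arXiv:1804.04897, 2018.

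Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 1998.

O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.*, 149:1225–1237, 2021a.

O. Ortega-Moreno. The complex plank problem, revisited. arXiv:2111.03961, 2021b.

R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 19, 1974.

Y. Zhao. Exploring a planet, revisited. *Amer. Math. Monthly*, 129:678–680, 2022.

## A Proofs

### A.1 Realizable corrections

*Proof of Lemma 1.* Suppress the position index. In the first case, $\log(q/p^a)=a\log(q/p)+C\mathbf 1$ for a scalar $C$. The new loss is $a\ell+C$, so (1) gives logit gradient $ar$.

In the second case the log ratio is $v/q+C\mathbf 1$. The loss is $\sum_uv_u+C=C$, so (1) gives $v$. □

### A.2 The intersection plank theorem

*Proof of Theorem 2.* The maximum is positive, so $\phi_t(x)\ne0$ for every $t$. Fix a nonempty $U$ and put

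$$L=\bigcap_{t\in U}\ker\phi_t,\qquad\alpha=\sum_{t\in U}\omega_t.$$

Then $x\notin L$. If $x\perp L$, its distance from $L$ is $1$ and we are done. Otherwise write

$$x=\frac{u_0z+y}{\sqrt{1+u_0^2}},\qquad z\in L,\quad y\perp L,\quad\|z\|=\|y\|=1,\quad u_0>0.$$

The distance to be bounded is $(1+u_0^2)^{-1/2}$.

For complex $u$, set $\psi(u)=\sum_t\omega_t\log|\phi_t(y)+u\phi_t(z)|$. The terms with $t\in U$ are finite constants. By homogeneity and the choice of $x$, there is a finite $M$ such that

$$\psi(u)-\tfrac12\log(1+u^2)\le M\quad(u\in\mathbb R),\qquad\text{with equality at }u_0.\tag{10}$$

If $\alpha=1$, then $\psi$ is constant and (10) forces $u_0=0$, which we excluded. Hence $0<\alpha<1$. Define

$$A=\frac{\sqrt{1-\alpha^2}}\alpha,\qquad b=\frac{1-\alpha}{1+\alpha}\in(0,1),\qquad u(\zeta)=\frac A2(\zeta+\zeta^{-1}).$$

Since $A^2/4=b/(1-b)^2$, we have

$$1+u(\zeta)^2=\frac{(1+b\zeta^2)(1+b\zeta^{-2})}{(1-b)^2}.\tag{11}$$

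Consider

$$G(\zeta)=\psi(u(\zeta))+(1-\alpha)\log|\zeta|-\log|1+b\zeta^2|+\log(1-b).$$

Up to a constant, its first two terms sum to

$$\sum_{t\notin U}\omega_t\log\Big|\zeta\phi_t(y)+\frac A2(1+\zeta^2)\phi_t(z)\Big|.$$

This is a positive combination of log moduli of nonzero polynomials. The third term is harmonic near the closed unit disk because $b<1$. Thus $G$ extends to a subharmonic function near that disk.

On $|\zeta|=1$, the number $u(\zeta)$ is real, and (10)–(11) give $G\le M$. The maximum principle gives $G\le M$ throughout the disk.

Suppose $u_0>A$. Then $u_0=u(e^{-s})$ for some $s>0$. By (10)–(11),

$$M=G(e^{-s})+H(s),\qquad H(s)=(1-\alpha)s+\frac12\log\frac{1+be^{-2s}}{1+be^{2s}}.$$

Now $H(0)=0$, and for $s>0$,

$$H'(s)=-\alpha+\frac{1-b^2}{1+2b\cosh2s+b^2}<-\alpha+\frac{1-b}{1+b}=0.$$

So $H(s)<0$, contradicting $G\le M$. Therefore $u_0\le A$, and the distance is at least $(1+A^2)^{-1/2}=\alpha$. □

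### A.3 Hard teachers for independent corrections

*Proof of Theorem 3(a).* On the span of the corrections, let $\phi_t$ be the coordinate forms of the basis $(c_t)$. Take $x$ from Theorem 2 with $\omega_t=1/T$, and put $a_t=\phi_t(x)\ne0$. Then $\mu^a=x/T$. The span of the corrections in $B$ is $\bigcap_{t\notin B}\ker\phi_t$, so (3) gives (4).

The point $x$ maximizes $T^{-1}\sum_j\log|\phi_j(\cdot)|-\log\|\cdot\|$ among nonzero vectors. Differentiating in the direction $a_tc_t$ gives $1/T=\langle a_tc_t,x\rangle$. Hence $\langle a_tc_t,\mu^a\rangle=T^{-2}=\|\mu^a\|^2$. □

*Proof of Theorem 3(b).* Since $K\succ0$, the set $\{X\succeq0:\operatorname{tr}(KX)=T\}$ is compact and convex. Choose $X$ in it maximizing $\prod_tX_{tt}$. The maximum is positive, so we may define $D=\operatorname{diag}(1/X_{tt})$.

Differentiating $\sum_t\log X_{tt}$ toward any feasible $Y$ gives $\operatorname{tr}(DY)\le T$. Taking $Y=Tvv^\top/(v^\top Kv)$ for each $v\ne0$ shows that $D\preceq K$. Also $\operatorname{tr}((K-D)X)=0$. Both factors are positive semidefinite, so $KX=DX$.

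Put $C=D^{1/2}XD^{1/2}$ and $W=D^{1/2}K^{-1}D^{1/2}\succ0$. Then $C$ is a correlation matrix, and

$$\operatorname{tr}(WC)=\operatorname{tr}(K^{-1}DXD)=\operatorname{tr}(XD)=T.$$

Let $\sigma$ be the sign vector of a Gaussian with covariance $C$. The Gaussian sign identity gives $\mathbb E\,\sigma\sigma^\top=\frac2\pi\arcsin[C]$, with the function applied entrywise. The power series of $\arcsin$ has nonnegative coefficients, so the Schur product theorem gives $\arcsin[C]-C\succeq0$. This difference has positive diagonal. Consequently $\mathbb E\,\sigma^\top W\sigma>2T/\pi$, and we fix $\sigma$ with $\sigma^\top W\sigma>2T/\pi$.

Set $y=D^{1/2}\sigma$, $a=K^{-1}y$, and $x=Fa$. Then $F^\top x=y$ and $\|x\|^2=\sigma^\top W\sigma>2T/\pi$. For nonempty $B$, the inequality $K_{BB}\succeq D_{BB}$ gives

$$\|P_Bx\|^2=y_B^\top K_{BB}^{-1}y_B\le y_B^\top D_{BB}^{-1}y_B=|B|.$$

Thus (5) holds strictly for each nonempty $B$, and it is trivial for the empty set. A sufficiently small perturbation makes every entry of $a$ nonzero and preserves these finitely many inequalities. □

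### A.4 Rotated teachers

We use the linear case of Theorem 1.10 and Remark 1.11 of Glazyrin et al. (2021). *Let $\phi_j$ be nonzero linear forms on a complex Euclidean space, and let $\omega_j>0$ sum to at most one. A maximizer of $\prod_j|\phi_j|^{\omega_j}$ on the unit sphere has distance at least $\sqrt{\omega_j}$ from $\ker\phi_j$, for every $j$.*

*Proof of Theorem 4.* Put $c_t^J=\operatorname{vec}((Jr_t)h_t^\top)$. These vectors have Gram matrix $K$ and are orthogonal to every $c_s$. Hence the real-linear map

$$\sum_t(a_t+ib_t)c_t\longmapsto\sum_t(a_tc_t+b_tc_t^J)\tag{12}$$

is an isometry on the complex span of the corrections: both squared norms equal $a^\top Ka+b^\top Kb$.

Let $x=\sum_tz_tc_t$ maximize $\prod_t|z_t|$ on the unit sphere of that complex span. Every $z_t$ is nonzero. We use the rotated teacher with $a_t+ib_t=z_t$.

Fix $B\ne[T]$ and put $k=T-|B|$. Let $L$ be the complex span of the corrections in $B$, and let $y$ be the projection of $x$ onto $L$. If $y=0$, then $\operatorname{dist}(x,L)=1$. Otherwise $x$ and $y$ span a complex plane.

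On this plane every coordinate form $\phi_t$ is nonzero. The $k$ forms with $t\notin B$ vanish on $\mathbb Cy$, so they are multiples of one form $\phi$. Thus $x$ maximizes $|\phi|^{k/T}\prod_{t\in B}|\phi_t|^{1/T}$ on the plane's unit sphere. The cited theorem gives

$$\operatorname{dist}(x,L)=\operatorname{dist}(x,\mathbb Cy)\ge\sqrt{k/T}.$$

Under (12), the new mean corresponds to $x/T$, and every reconstruction on $B$ corresponds to a point of $L$. This proves the error bound.

Write $\theta_t=\arg z_t$. The new cosine Gram matrix has entries $\bar K'_{st}=\bar K_{st}\cos(\theta_s-\theta_t)$. Therefore

$$\|\bar K'\|_F^2=\tfrac12\|\bar K\|_F^2+\tfrac12\sum_{s,t}\bar K_{st}^2\cos(2\theta_s-2\theta_t)\ge\tfrac12\|\bar K\|_F^2.$$

The last sum is nonnegative because it is the Hermitian form of $\bar K\odot\bar K\succeq0$ at the vector $(e^{2i\theta_t})_t$. So the participation ratio at most doubles.

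Finally, orthogonal corrections remain orthogonal under every rotated teacher. The $m$ largest then carry at least a fraction $m/T$ of the mean's energy. □

### A.5 Arbitrary rank

*Proof of Theorem 5.* Put

$$\beta=1-\delta,\qquad\lambda=\frac2{\beta^2}\log\frac{4T}{\delta^3r_\star}.$$

Let $g$ be a standard Gaussian vector in the span of the corrections. Choose $S\subseteq[T]$ maximizing $\|P_Sg\|^2-\lambda|S|$, with a fixed rule for ties, and set $x=g-P_Sg$. For every $B$, optimality of $S$ gives

$$\|P_Bx\|^2\le\|P_{B\cup S}x\|^2=\|P_{B\cup S}g\|^2-\|P_Sg\|^2\le\lambda|B|.\tag{13}$$

It remains to find an outcome with $x$ long. Define $Z=\max_B(\|P_Bg\|^2-\beta\lambda|B|)$. Comparing $S$ with the empty set gives $\lambda|S|\le\|P_Sg\|^2$, so $Z\ge\delta\|P_Sg\|^2$.

Each $\|P_Bg\|^2$ is chi-squared with at most $|B|$ degrees of freedom. Hence $\mathbb E\exp(\beta\|P_Bg\|^2/2)\le\delta^{-|B|/2}$. By Jensen's inequality,

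$$\exp\Big(\frac\beta2\mathbb EZ\Big)\le\sum_B\big(\delta^{-1/2}e^{-\beta^2\lambda/2}\big)^{|B|}=\Big(1+\frac{\delta^{5/2}r_\star}{4T}\Big)^T\le\exp\Big(\frac{\delta^{5/2}r_\star}4\Big).$$

Since $\beta\ge1/2$, this gives $\mathbb EZ\le\delta^{5/2}r_\star$. Thus

$$\mathbb E\|x\|^2=r_\star-\mathbb E\|P_Sg\|^2\ge(1-\delta^{3/2})r_\star>\beta r_\star.$$

Fix an outcome with $\|x\|^2>\beta r_\star$ and write $x=Fa$. By (13), inequality (6) holds strictly for every nonempty $B$. Perturb $a$ to have nonzero entries, as in Appendix A.3. □

### A.6 Sharpness constructions

*Proof of Proposition 6.* Theorem 3 gives the lower bound in (7) and the upper bound in (8). Orthonormal corrections give $e_\star\le\sqrt{k/T}$.

For $n\ge2$ and $\eta>0$, take unit vectors at angles $\pi j/n$, $0\le j<n$, in a plane of $\mathbb R^n$. This is the extremal configuration for the zone theorem. Move each by at most $\eta$ to obtain independent unit vectors $v_j$, and use their dual basis as one block of corrections. Omitting its $j$th member leaves the span $v_j^\perp$. Every $x\in\mathbb R^n$ satisfies

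$$\min_j|\langle x,v_j\rangle|\le\Big(\sin\frac\pi{2n}+\eta\Big)\|x\|,\tag{14}$$

because its planar component is within angle $\pi/(2n)$ of a line normal to one of the unperturbed vectors.

Now put $n=\lfloor T/k\rfloor$. The sine bound in (7) is trivial if $n=1$. Otherwise take an orthogonal sum of $k$ blocks, each of size at least $n$, with total size $T$. Omit the best token from each block. Summing the squares of (14) and letting $\eta\to0$ proves the sine bound.

For the last inequality in (7), note that $k/T>1/(n+1)$. If $n\le3$, then $\sqrt{k/T}<2k/T$. If $n\ge4$, then $\pi/(2n)<2/(n+1)<2k/T$.

For (8), use $T/4$ blocks of size four. Keep the best three tokens in each of the $m/3$ blocks carrying the most mean energy. As $\eta\to0$, the guaranteed energy fraction tends to

$$\frac{m/3}{T/4}\cos^2\frac\pi8=\frac{2+\sqrt2}3\,\frac mT.\qquad\square$$

*Proof of Proposition 7.* Write $R=T/r_\star$. Any family with fewer than $T$ members is padded by repetitions. If $R<3$, an orthonormal basis captures a fraction $m/r_\star$, which suffices for (9).

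If $R\ge3$, put $j=\min\{r_\star,\lfloor\log_3R\rfloor\}$. Split $\mathbb R^{r_\star}$ into $N=\lceil r_\star/j\rceil$ orthogonal blocks of dimension at most $j$. In each block take a maximal $1$-separated subset of the unit sphere. By volume it has at most $3^j$ points. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them.

The union spans the space and has at most $r_\star3^j\le T$ members. Choosing one from each of the $\min\{m,N\}$ heaviest blocks captures an energy fraction at least

$$\tfrac14\min\{1,m/N\}\ge\tfrac18\min\{1,mj/r_\star\}.$$

This proves (9).

For the asymptotic claim, we use Theorem 2 of Mulayoff & Michaeli (2018) with sparsity one. *For $j\ge3$ and $0<\varepsilon<1$, there is a set of at most $12j^{3/2}(\log j)\varepsilon^{1-j}$ vectors in $\mathbb R^j$ over which every vector has a one-term approximation of relative error at most $\varepsilon$.*

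Take $j=\lceil\log^2R\rceil$ and choose $\varepsilon$ so that this count equals $jR/2$. Then $1-\varepsilon^2=(2+o(1))(\log R)/j$. The hypothesis gives $N=\lceil r_\star/j\rceil=(1+o(1))r_\star/j$ and, eventually, $m\le N$.

Place this set in each block. For a smaller final block, project the set onto that block and discard zeros, which does not increase the one-term error there. The total size is at most $NjR/2\le T$. The $m$ heaviest blocks yield energy fraction at least

$$(1-\varepsilon^2)\frac mN=(2-o(1))\frac m{r_\star}\log R.\qquad\square$$

*Proof of Proposition 8.* Scale the given vector so that $n^{-1}\sum_ix_i^2=1$, and put

$$S=\frac1n\sum_i(4-x_i^2)_+\in[3,4].$$

Fix a small $h>0$. All implied constants below are absolute.

If $|x_i|\le2$, write $x_i=2\cos\theta_i$ with $\theta_i\in[0,\pi]$. Round $\theta_i$ to the nearest point $\tilde\theta_i$ of a common, uniformly shifted grid of spacing $h$, and set $y_i=2\cos\tilde\theta_i$. If $|x_i|>2$, set $y_i=x_i$.

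Each rounding error is uniform on $[-h/2,h/2]$. Taylor expansion gives $\mathbb E(y_i-x_i)^2=(4-x_i^2)_+h^2/12+O(h^3)$. Some shift therefore satisfies

$$\frac{\|x-y\|}{\|x\|}\le h\sqrt{\frac S{12}}\,(1+O(h)).\tag{15}$$

For that shift, let $\vartheta_j$ range over the grid points in $[-h/2,\pi+h/2]$. Let $f_j$ be the fraction of all $n$ indices rounded to $\vartheta_j$. Then

$$\sum_j4f_j\sin^2\vartheta_j=S+O(h),\qquad\sum_j16\sin^4\vartheta_j=\frac{6\pi}h+O(1),$$

where the second identity is a Riemann sum. By Cauchy–Schwarz,

$$\sum_jf_j^2\ge\frac{S^2h}{6\pi}(1-O(h)).$$

The fraction of pairs of distinct indices on which $y$ takes equal values is at least $\sum_jf_j^2-1/n$.

Choose $h=6\pi(1+\eta/2)\alpha/S^2$. For small $\alpha$ and then large $n$, this fraction is at least $\alpha$. Since $S\ge3$, the right side of (15) is at most

$$\frac\pi3\Big(1+\frac\eta2\Big)\alpha\,(1+O(h))\le\Big(\frac\pi3+\eta\Big)\alpha$$

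for small $\alpha$. Finally, subtracting the coordinate average from $y$ places it in the required space, preserves its ties, and does not increase its distance from $x$. □
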